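\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\NP}{\mathcal{NP}}
\newcommand{\BPP}{\mathcal{BPP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Os}{O^{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{The hardness of truthfully approximating\\ the cheapest Condorcet winner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ voters publicly rank $m$ candidates and that each voter has a
private cost for each swap in her ranking. An auctioneer must choose a
candidate and buy swaps that lift it to a Condorcet winner, at the least
possible total cost. With unit costs this is Dodgson's rule, and with known
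costs a greedy algorithm comes within a factor of $1+\ln m$. We prove that,
unless $\NP\subseteq\BPP$, no auction that is truthful in expectation and runs
in expected polynomial time (with costs written in binary) comes within a
factor of $2^{(nm)^{\kappa}}$, where $\kappa>0$ is an absolute constant. We
also give such an auction with ratio $2^{(nm)^{O(1)}}$, so the bound is optimal
up to the value of $\kappa$. The lower bound holds even though each voter has
only $O(m^2)$ options. Its proof shows that, on suitable elections and bids, a
truthful auction must buy each swap about as often as an \emph{exact} weighted
optimizer would, where the weights are random and independent of the bids. The
lower bound concerns auctions that choose the winner; it does not cover a
candidate fixed in advance.
\end{abstract}

\section{Introduction}
A Condorcet winner is a candidate who defeats every rival in a majority
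contest. Many elections have none. Dodgson's remedy is to edit the ballots, one
swap of adjacent candidates at a time, and to elect the candidate who needs the
fewest swaps to become a Condorcet winner. This rule is $\NP$-hard to
compute~\cite{BTT89}.

Covey and Homan~\cite{CH08} approximate Dodgson's scores to within a
logarithmic factor by repeatedly making the swaps that have the least cost per
needed vote. They justify this rule by presenting it as an auction. A
controller offers voters money to change their ballots, works out what each
candidate's victory would cost, and carries out only the deals made for the
cheapest candidate. They suggest that such an auction draws out the voters'
true costs. Their analysis gives all swaps the same cost, however, and they
close by asking what happens when voters name their own.

If the voters are honest, the logarithmic guarantee survives. The difficulty is
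that they need not be. Consider the round in which the greedy rule scores $c$
in the profile
\[
b>_1a>_1c,\qquad a>_2c>_2b,\qquad b>_3c>_3a .
\]
Here $c$ needs one more vote against each rival. Voter two will lift $c$ over
$a$ at cost $4$, and voter three will lift $c$ over $b$ at cost $10$. If voter
one reports cost $3$ for passing $a$ and $9$ for then passing $b$, the rule buys
both her swaps. If she reports $5$ and $6$, it buys neither. To keep her honest
in the first case, making both swaps must earn her at least $12$ more than
making neither. In the second case it must earn her at most $11$ more. So no
payments make this round truthful.

One might hope that a better auction would remove the defect. We show that any
efficient repair of the full, winner-choosing auction is ruinously expensive.
Let $N=nm$, where there are $n$ voters and $m$ candidates. Assuming
$\NP\not\subseteq\BPP$, the best approximation ratio of an auction that is
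truthful in expectation and runs in expected polynomial time is
\[
2^{N^{\Theta(1)}}
\]
(Theorems~\ref{t:upper} and~\ref{t:lower}). Without truthfulness the ratio is at
most $1+\ln m$, and without the time bound it is $1$, by the
Vickrey--Clarke--Groves (VCG) mechanism. The lower bound assumes nothing about
the form of the auction. It does use costs with polynomially many bits.

The idea is that an auctioneer who chooses among many candidates must trade one
voter's costs against another's in a consistent way. We add to the election some
candidates, called anchors, whose victories involve no hard choices. The
auction's behavior on the anchors determines a distribution of weights on the
voters. We then show that the same weights govern which swaps it buys for the
other candidates, and that, on average, it must buy a set of swaps that is
exactly optimal for those weights (Theorem~\ref{t:weights}). Finally, we build
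an election in which doing so is hard whatever the distribution of weights.

Why should this matter outside voting? A central question in mechanism design is
how much approximation must be given up for the sake of incentives. The usual
computational lower bounds for randomized mechanisms show that a single bidder
faces a hard optimization problem over exponentially many options. Our voters
have $O(m^2)$ options each and can simply list them. The hardness comes from
having to be truthful toward all of them at once.

\subsection*{Related work}
Caragiannis et al.~\cite{CCF12} give matching logarithmic bounds for
approximating Dodgson scores, and a logarithmic ratio remains possible in
polynomial time if the rule must be monotonic~\cite{CKKP14}. Prices on swaps
were introduced by Elkind, Faliszewski, and Slinko~\cite{EFS09}. In all of this
work the costs are known.

The closest precedent for our conclusion is due to Nisan and
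Ronen~\cite{NR07}. For a class of cost-minimization problems, they show that a
truthful VCG-based mechanism is either optimal or arbitrarily far from optimal.
Dughmi and Roughgarden~\cite{DR14} prove a similar statement for covering
mechanisms that optimize over a fixed range of lotteries. Both results assume
the form of the mechanism. Roberts' theorem~\cite{Rob79} derives that form for
deterministic mechanisms on unrestricted domains, and our use of extra
alternatives to force consistent weights is in its spirit. Lavi, Mu'alem, and
Nisan~\cite{LMN03} and Papadimitriou, Schapira, and Singer~\cite{PSS08} turn
characterizations of this kind into lower bounds for deterministic mechanisms.

For mechanisms that are truthful in expectation, Dughmi and
Vondr\'ak~\cite{DuV11} and Dobzinski and Vondr\'ak~\cite{DoV12} obtain
polynomial-factor lower bounds for combinatorial auctions by studying one
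bidder's menu. The latter authors note the lack of characterizations for such
mechanisms, and ask for lower bounds when bidders can find their favorite
options efficiently. Our bound is of that kind, though for a different problem.
On the positive side, Lavi and Swamy~\cite{LS11} make many packing algorithms
truthful in expectation, and Minooei and Swamy~\cite{MS12} give truthful
mechanisms for multidimensional facility location and vertex cover.

\section{Definitions}
\subsection{Elections}
A profile lists the rankings of $n$ voters over $m$ candidates. Its size is
$N=nm$. The margin of $c$ over $d$ is the number of voters who rank $c$ above
$d$ minus the number who do not. A Condorcet winner has a positive margin over
every rival.

An \emph{outcome} consists of a candidate $c$ and, for each voter, a number of
places by which she lifts $c$, such that $c$ is the Condorcet winner afterward.
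For every $d$ that she ranks above $c$, a voter has a nonnegative rational cost
for the swap that lifts $c$ over $d$. Her cost for an outcome is the sum of the
costs of her swaps. Let $\OPT$ be the least total cost of an outcome. With unit
costs, $\OPT$ is the least Dodgson score.

Wolsey~\cite{Wol82} shows that the greedy algorithm covers a normalized,
integer-valued, monotone submodular function at a cost within $1+\ln r$ of
optimal, where $r$ is the largest value of a singleton. The number of needed
votes that a collection of lifts of $c$ supplies is such a function, with $r<m$.
Trying every $c$ therefore approximates $\OPT$ to within $1+\ln m$.

\subsection{Auctions}
An \emph{auction} takes the profile and the reported costs and returns a random
outcome and payments with finite expectations. It is \emph{truthful in
expectation} if, whatever the others report, each voter maximizes her expected
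payment minus her expected cost by reporting her true costs. It has \emph{ratio}
$\rho$ if the expected total cost of its outcome is always at most
$\rho\cdot\OPT$. Running time is measured in the length of the input, with costs
in binary.

\subsection{The generic market}
The following abstraction isolates what the lower bound uses. A \emph{market}
has $k\geq2$ bidders, a nonempty finite set $E$ of edits, each with an owner
$i(e)$, and a nonempty family $\F$ of subsets of $E$. Its outcomes are the sets
$\sigma\in\F$ and $k$ further outcomes $1,\ldots,k$, the \emph{anchors}.

A \emph{bid} is a pair $(x,w)$ with $x\in\RR^{k\times k}$ and
$w\in\RR_{\geq0}^E$. Bidder $i$ controls row $i$ of $x$ and the entries of $w$
that she owns. Put $y_i=\max\{0,-\min_cx_{ic}\}$. Her costs for anchor $c$ and
for set $\sigma$ are
\[
y_i+x_{ic}\qquad\text{and}\qquad y_i+\sum_{e\in\sigma:\,i(e)=i}w_e .
\]
The term $y_i$ keeps these nonnegative and does not affect her incentives.

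A \emph{$B$-bid} is one whose entries are multiples of $1/B$ of absolute value
at most $B$. A \emph{$(B,\rho)$-rule} assigns payments and a lottery over
outcomes to each $B$-bid, so that no bidder gains more than $B^{-3}$ in
expectation by misreporting, and the expected total cost is at most $\rho$ times
the least total cost.

Let $\Delta=\{\lambda\in\RR^k_{\geq0}:\sum_i\lambda_i=1\}$ and
$w_\lambda(\sigma)=\sum_{e\in\sigma}\lambda_{i(e)}w_e$. We call $\sigma\in\F$
\emph{$\epsilon$-isolated} for $(\lambda,w)$ if
\[
w_\lambda(\sigma')-w_\lambda(\sigma)\geq
\epsilon\,w_\lambda(\sigma\triangle\sigma')\qquad\text{for all }\sigma'\in\F .
\]
This is a form of Bilu--Linial stability~\cite{BL12}. If $\lambda$ and $w$ are
positive, at most one set is $\epsilon$-isolated.

\section{Approximating truthfully to within an exponential factor}
We begin with the upper bound. Using a random perturbation to make exact
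optimization fast while preserving truthfulness is an idea of Dughmi and
Roughgarden~\cite{DR14}.

\begin{theorem}\label{t:upper}
There is an auction that is truthful for every outcome of its coin tosses, runs
in expected polynomial time, and has ratio $2^{N^{O(1)}}$.
\end{theorem}
\begin{proof}
Let $Q$ be the least power of two that is at least $n^2m^3(2\log_2N+1)$. Give
voter $i$ weight $\lambda_i=2^{r_i}$, with the $r_i$ independent and uniform in
$\{0,\ldots,Q-1\}$, and choose an outcome of least weighted cost. Pay voter $i$
a sum independent of her report, minus $1/\lambda_i$ times the weighted cost of
the others. This weighted VCG auction is truthful and has ratio at most $2^Q$.
It remains to find the best outcome for each candidate $c$.

Consider only swaps that lift $c$. Call voter $i$ \emph{crowded} if one of her
positive weighted swap costs is within a factor $N$ of one belonging to a voter
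$j<i$. Given the earlier weights, this has probability at most
$nm^2(2\log_2N+1)/Q\leq1/N$. So the expected number of ways to choose lifts for
the crowded voters is at most $(1+1/n)^n<3$. We try them all.

For each choice, lift $c$ to the top of all remaining ballots, and discard the
choice if $c$ does not win. Otherwise go through the positive-cost swaps on
those ballots in decreasing order of weighted cost. Cancel a swap, together with
those above it on its ballot, whenever $c$ still wins without them.

Let $S$ be the resulting set of swaps and $S^*$ an optimal one. Suppose that
they differ on a positive-cost swap, and let $e$ be the first such swap in our
order. Then $S^*$ contains nothing cancelled before $e$ was considered. So if
$e\notin S^*$, we would have cancelled $e$. Hence $e\in S^*\setminus S$. The swaps
in $S\setminus S^*$ then belong to other voters and cost no more than $e$. As
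these voters are uncrowded, each such swap costs less than $1/N$ times as much
as $e$. Thus $S$ is cheaper than $S^*$, a contradiction.
\end{proof}

\section{Recovering a truthful rule's weights}
We now show that every truthful rule for a market resembles the auction just
described.

\begin{theorem}\label{t:weights}
Fix a market and integers $\rho,W\geq1$ and $1/\epsilon\geq10$. Put
\[
\Lambda=15\rho k^3/\epsilon,\qquad
M=k+|E|+1/\epsilon+\lceil\log_2(\rho W)\rceil .
\]
There are an integer $B$, computable in time polynomial in $M$, and a randomized
algorithm, the \emph{probe}, that turns any rational $w\in[1,W]^E$ into a
$B$-bid in time polynomial in $M$ and the length of $w$, with the following
property. For every $(B,\rho)$-rule there is a distribution $\mu$ on
$\{\lambda\in\Delta:\min_i\lambda_i\geq1/\Lambda\}$ such that, for all such $w$
and all $e\in E$, the rule's outcome on the probe's bid satisfies
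\begin{align*}
\Pr[e\text{ is bought}]&\geq\mu\{\lambda:\text{some $\sigma\ni e$ is
$\epsilon$-isolated for }(\lambda,w)\}-7\epsilon,\\
\Pr[e\text{ is not bought}]&\geq\mu\{\lambda:\text{some $\sigma\not\ni e$ is
$\epsilon$-isolated for }(\lambda,w)\}-7\epsilon.
\end{align*}
\end{theorem}

The proof has three stages. Truthfulness gives differential equations for the
rule's probabilities. These equations let us write certain averages of the
probabilities as Laplace transforms of positive measures on $\Delta$. Raising
the costs from zero along two different paths then shows that these measures are
concentrated on optimal sets.

Let $C$ be a sufficiently large absolute integer constant and put
\[
A=2^{M^C},\quad 1/\delta=A^{M^C},\quad R=(1/\delta)^{M^C},\quad
Z=R^{M^C},\quad B=Z^{M^C}.
\]
Each of these has polynomially many bits. We write $\Os(a)$ for a quantity of
absolute value at most $a^{M^{O(1)}}$, where the implied constant does not
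depend on $C$. Thus each parameter overwhelms $\Os$ of the one before it.

Fix a $(B,\rho)$-rule. Let $p_c$ and $p_\sigma$ be the probabilities of anchor
$c$ and set $\sigma$, and put
\[
p=\sum_\sigma p_\sigma=1-\sum_cp_c,\qquad q_e=\sum_{\sigma\ni e}p_\sigma .
\]
Extend each such function $f$ to real bids by rounding every entry down to a
multiple of $1/B$, with $f=0$ if the result is not a $B$-bid. Adding a scalar to
a matrix means adding it to every entry. For $u\in\RR^k$, the matrix $x+u$ is
obtained by adding $u_c$ to every entry of column $c$.

We smooth $f$ twice. Let $\chi,\chi'$ be random vectors with one entry for each
entry of a bid, all independent and with density proportional to
$\exp(-1/(t(1-t)))$ on $[0,1]$. Define
\[
\hat f(b)=\Ex f(b+\chi/Z),\qquad
\bar f(x,w)=\Ex\hat f\bigl((x-4\delta,w)+\delta\chi'\bigr).
\]
The first two derivatives of $\bar f$ are $\Os(1/\delta)$. We write
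$\partial_{ic}$ and $\partial_e$ for derivatives in $x_{ic}$ and $w_e$, and put
$D_c=\sum_i\partial_{ic}$. A bid is \emph{moderate} if $\|x\|_\infty\leq R^6$
and $w\in[0,1]^E$, where $\|x\|_\infty$ is the largest absolute entry.

Suppose that a bid is within constant distance of a moderate one and that we
subtract $Z$ from one or more of its rows. Then every set costs at least $Z/2$,
while every anchor costs $\Os(R)$. At the resulting bid, therefore,
\begin{equation}\label{e:far}
q_e\leq p=\Os(R)/Z .
\end{equation}

\begin{proposition}\label{p:equations}
On bids with entries of absolute value at most $2Z$, the following hold up to
errors of $\Os(Z)/B$:
\begin{align}
\textstyle\sum_c\partial_{ic}\hat p&\geq0,\label{e:mono}\\
\partial_e\hat p&=-\textstyle\sum_c\partial_{i(e)c}\,\hat q_e,\label{e:flow}\\
\partial_{ic}\partial_{jd}\hat p&=\partial_{id}\partial_{jc}\hat p.\label{e:john}
\end{align}
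On moderate bids, $\bar p$ and $\bar q_e$ satisfy~\eqref{e:john} up to
$\Os(R)/Z$.
\end{proposition}
Equation~\eqref{e:john} is John's equation from integral
geometry~\cite{Joh38}.
\begin{proof}
Put $h=1/B$. Fix a bidder $i$, and let $V(b)$ be her expected cost, minus $y_i$,
minus her expected payment, when $b$ is truthful. Let $\alpha$ be a $0/1$ vector
on her coordinates, and let $a_\alpha$ be the sum of the corresponding
probabilities ($p_c$ for $x_{ic}$ and $q_e$ for $w_e$). Write
$\nabla_\alpha V(b)=(V(b+h\alpha)-V(b))/h$. The two incentive constraints
between $b$ and $b+h\alpha$ give
\[
a_\alpha(b+h\alpha)-h^2\leq\nabla_\alpha V(b)\leq a_\alpha(b)+h^2 .
\]
For smoothed probabilities and their low-order derivatives, difference quotients
agree with derivatives up to $\Os(Z)/B$. Taking $\alpha$ to be all of row $i$,
so that $a_\alpha=1-p$, gives~\eqref{e:mono}.

The remainder $r_\alpha=a_\alpha+h^2-\nabla_\alpha V$ lies between $0$ and
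$a_\alpha(b)-a_\alpha(b+h\alpha)+2h^2$. Its integral over a unit cube is
$O(h)$ when $\alpha$ is a coordinate vector, since the difference telescopes. So
$\hat r_\alpha$ and its first three derivatives are $\Os(Z)/B$. Difference
operators commute. Hence, for any two coordinates $\alpha,\beta$ of one bidder,
$\partial_\beta\hat a_\alpha-\partial_\alpha\hat a_\beta$ and its first two
derivatives are $\Os(Z)/B$. This gives~\eqref{e:flow}. It also gives, for each
anchor $g$,
\[
\partial_{ic}\partial_{jd}\hat p_g\approx\partial_{ic}\partial_{jg}\hat p_d
\approx\partial_{id}\partial_{jg}\hat p_c\approx
\partial_{id}\partial_{jc}\hat p_g ,
\]
and summing over $g$ yields~\eqref{e:john}. Averaging carries these identities
over to $\bar p$ and $\bar q_e$.

Finally, let $\mathcal L=\partial_{ic}\partial_{jd}-\partial_{id}\partial_{jc}$.
By~\eqref{e:flow}, the derivative of $\mathcal L\bar q_e$ along row $i(e)$ is
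approximately $-\partial_e\mathcal L\bar p$, and so is $\Os(Z)/B$. Subtracting $Z$
from that row therefore changes $\mathcal L\bar q_e$ by $\Os(Z)/B$. At the new
bid it is $\Os(R)/Z$, by~\eqref{e:far}.
\end{proof}

Next we show that the rule almost never buys a set when all bidders prefer one
particular anchor to every set. The ratio alone does not imply this, since the
bidders may disagree strongly about the other anchors.

\begin{proposition}\label{p:pareto}
At a moderate bid in which some column of $x$ has all entries at most $\delta$,
the functions $\bar p$ and $\bar q_e$ and their first derivatives in $x$ are
$\Os(R)/Z$.
\end{proposition}
\begin{proof}
Fix the edit costs and define
\[
P(x)=\hat p(x)-\hat p(x-Z),\qquad
P_i(x)=\int_0^Z\sum_d\partial_{id}\hat p(x-t)\,dt .
\]
Then $\sum_iP_i=P$. By~\eqref{e:mono} and~\eqref{e:john} we have $P_i\geq0$ and
$\partial_{ic}P=D_cP_i$, up to $\Os(Z)/B$.

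Let $x'$ satisfy $\|x'\|_\infty\leq R^6+1$ and have a column whose entries are
at most $-\delta$. Let $a_c$ and $b_c$ be the least and greatest entries of its
column $c$. For $0\leq t\leq1$ put
\[
Q_t=\prod_c[ta_c-\delta,\;tb_c],\qquad
I(t)=\int_{Q_t}P\bigl((1-t)x'+u\bigr)\,du .
\]
Differentiating, and using $\partial_{ic}P=D_cP_i$ to integrate in $u_c$, we
find that up to $\Os(Z)/B$,
\[
I'(t)=\sum_{c,i}\left(\int_{u_c=tb_c}(b_c-x'_{ic})P_i+
\int_{u_c=ta_c-\delta}(x'_{ic}-a_c)P_i\right)\geq0 ,
\]
where the integrals are over faces of $Q_t$. So $I(0)\leq I(1)+\Os(Z)/B$.

In $I(1)$ the columns are constant, and the least $u_c$ is at most $-\delta$.
Suppose that it is more than $3/Z$ below all the others. Then, even after noise
and rounding, anchor $c$ costs zero and every set has positive cost, so
$\hat p=0$. The rest of $Q_1$ has volume $\Os(R)/Z$. Since $P\leq\hat p$, this
bounds $I(1)$, and~\eqref{e:far} gives
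\[
\int_{[-\delta,0]^k}\hat p(x'+u)\,du=\Os(R)/Z .
\]
Now let $x$ be as in the statement, and integrate this bound over
$x'\in x+[-4\delta,-2\delta]^{k\times k}$. It follows that the integral of
$\hat p$ over $x+[-4\delta,-3\delta]^{k\times k}$ is $\Os(R)/Z$. That cube
supports the second smoothing, and $0\leq\hat q_e\leq\hat p$, so the proposition
follows.
\end{proof}

Let $U$ be the set of matrices $x$ that have a \emph{witness}, meaning a
$\lambda\in\Delta$ with $\sum_i\lambda_ix_{ic}\geq0$ for all $c$. Fix
$w\in[0,1]^E$, let $f$ be $\bar p(\cdot,w)$ or $\bar q_e(\cdot,w)$, and define
\[
F(x;z)=\int_{\{u:\;x+u\in U\}}f(x+u)\,\ee^{-z\cdot u}\,du .
\]
This integral essentially depends on $x$ only through the vector $xz$.

\begin{proposition}\label{p:invariance}
If $z\in[1/2,2]^k$, $\|x\|_\infty,\|x'\|_\infty\leq2R$, and $xz=x'z\leq0$, then
$F(x;z)-F(x';z)=O(1/R)$.
\end{proposition}
\begin{proof}
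First allow any $z\in[R^{-2},2]^k$ and $\|x\|_\infty\leq R^2$. Consider the
simplex $\{u:z\cdot u\leq0,\ \min_cu_c\geq-R^2\}$, and let $S_z$ be its face
$z\cdot u=0$. For $u$ in this simplex, $x+u$ is moderate. Summing~\eqref{e:john}
over $i$ gives $D_c\partial_{jd}f\approx D_d\partial_{jc}f$. Integrate this over
the simplex and apply the divergence theorem. Proposition~\ref{p:pareto}
controls all faces but $S_z$, so
\[
\int_{S_z}(z_c\partial_{jd}-z_d\partial_{jc})f(x+u)\,du=\Os(R)/Z .
\]
These directions span the changes in $x$ that preserve $xz$. Hence, whenever
$\|x\|_\infty,\|x'\|_\infty\leq R^2$ and $xz=x'z$,
\begin{equation}\label{e:slice}
\int_{S_z}f(x+u)\,du-\int_{S_z}f(x'+u)\,du=\Os(R)/Z .
\end{equation}

We claim that
\begin{equation}\label{e:outside}
f(x)=\Os(R)/Z^{1/k}\qquad\text{if $x\notin U$ and }\|x\|_\infty\leq R^{3/2}.
\end{equation}
By the minimax theorem there is a $\beta\in\Delta$ with $x\beta<0$. Take
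$z=\beta+R^{-2}\one$, and let every column of $x'$ be $xz/\sum_cz_c$. All entries
of $x'$ are at most $\delta$, and every $u\in S_z$ has a nonpositive coordinate.
By Proposition~\ref{p:pareto} and~\eqref{e:slice}, the integral of $f(x+u)$ over
$S_z$ is $\Os(R)/Z$. But $f$ is nonnegative and $R$-Lipschitz, so the integrand
is at least $f(x)/2$ on a $(k-1)$-dimensional ball of radius $f(x)/(2R)$. This
proves the claim.

Now let $x,x',z$ be as in the statement. If $x+u\in U$, a witness shows that
$\min_cu_c\geq-2R$ and $z\cdot u\geq0$. Slice the integral $F(x;z)$ according to
$t=z\cdot u$. A slice has volume $\Os(R)(1+t)^k$, so those with $t>R$ contribute
$O(1/R)$. For $t\leq R$, enlarge the slice to all of
$S_z+(t/\sum_cz_c)\one$. At each added point, either some $u_c<-2R$ and
Proposition~\ref{p:pareto} applies, or $\|u\|_\infty=O(kR)$
and~\eqref{e:outside} applies. So the total change is $O(1/R)$. Do the same for
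$x'$, and compare the enlarged slices using~\eqref{e:slice}.
\end{proof}

We can now produce the weights. For $\xi\leq0$ in $\RR^k$, let $x^\xi$ be the
matrix whose columns all equal $\xi/k$. Let $u_1,\ldots,u_k$ be independent
exponential variables of mean one, and put
\[
G(\xi,w)=\Ex\,\bar p(x^\xi+u,w),\qquad G_e(\xi,w)=\Ex\,\bar q_e(x^\xi+u,w).
\]

\begin{proposition}\label{p:measures}
For $w\in[0,1]^E$ and $\sigma\in\F$ there are nonnegative measures
$\nu_w^\sigma$ on $\Delta$ with the following property. Put
$\nu_w=\sum_\sigma\nu_w^\sigma$ and $\nu_w^e=\sum_{\sigma\ni e}\nu_w^\sigma$.
For $\xi\in[-2A,0]^k$, up to errors of at most $\delta$,
\begin{align*}
G&=\int\ee^{\lambda\cdot\xi}\,d\nu_w,&
G_e&=\int\ee^{\lambda\cdot\xi}\,d\nu_w^e,\\
\frac{\partial G}{\partial\xi_i}&=\int\lambda_i\ee^{\lambda\cdot\xi}\,d\nu_w,&
\frac{\partial G}{\partial w_e}&=
-k\int\lambda_{i(e)}\ee^{\lambda\cdot\xi}\,d\nu_w^e .
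\end{align*}
In particular, $\nu_w(\Delta)\leq2$.
\end{proposition}
\begin{proof}
Let $X$ have diagonal entries $R-R/k$ and all other entries $-R/k$. Then
$\lambda$ is a witness for $X+u$ exactly when all of the numbers
\[
r_c=R(\lambda_c-1/k)+u_c
\]
are nonnegative. Their sum is $t=\sum_cu_c$. Choose a witness $\lambda(u)$
measurably whenever one exists, say the one of least Euclidean norm. Let
$\nu_w^\sigma$ be the image under $u\mapsto\lambda(u)$ of the measure
$\bar p_\sigma(X+u,w)\,\ee^{-t}\,du$ on $\{u:X+u\in U\}$.

Given $\xi\in[-3A,0]^k$, let $\xi_0$ be the mean of its entries and put
$z=\one+(\xi-\xi_0\one)/R$. Then $(X+\xi_0/k)z=\xi=x^\xi z$, so
Proposition~\ref{p:invariance} gives
\begin{equation}\label{e:steep}
F(X+\xi_0/k;\,z)=F(x^\xi;z)+O(1/R).
\end{equation}
On the right, only $u\geq0$ contributes. Replacing $z$ by $\one$ and
using~\eqref{e:outside} shows that this side is $G$ or $G_e$, according to the
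choice of $f$, up to $\Os(A)/R$. The left side is the integral of
$f(X+u)\ee^{\xi_0-z\cdot u}$ over $\{u:X+u\in U\}$, and
\[
\xi_0-z\cdot u=-t+\lambda(u)\cdot\xi-(\xi-\xi_0\one)\cdot r/R .
\]
The last term has absolute value at most $3At/R$. Dropping it changes the
integral by at most $O(A/R)\,F(X;\one/2)$. Since $X\one=0$,
Proposition~\ref{p:invariance} gives
$F(X;\one/2)\leq F(0;\one/2)+1\leq2^k+1$. Thus~\eqref{e:steep} proves the first
two identities, with error $\Os(A)/R$.

Both sides of these identities have second derivatives $\Os(1/\delta)$ in $\xi$.
Backward differences of step $R^{-1/2}$ therefore show that their first
derivatives agree up to $\Os(1/\delta)R^{-1/2}$. This gives the third identity.
It also gives the fourth, since by~\eqref{e:flow} we have
$\partial G/\partial w_e=-k\,\partial G_e/\partial\xi_{i(e)}+\Os(Z)/B$.
\end{proof}

The ratio $\rho$ gives two more estimates. First,
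\begin{equation}\label{e:free}
G(0,w)\geq1-\Os(A)\sqrt\delta\qquad
\text{if $w$ vanishes on some }\sigma\in\F .
\end{equation}
Indeed, every $u_c$ is at least $\sqrt\delta$ with probability at least
$1-k\sqrt\delta$. In that case, after noise and rounding, $\sigma$ costs at most
$2\delta|E|$ and every anchor costs at least $\sqrt\delta$. So an anchor is
chosen with probability at most $2\rho|E|\sqrt\delta$. Second,
\begin{equation}\label{e:light}
\nu_0\{\lambda:\min_i\lambda_i<1/\Lambda\}\leq\epsilon .
\end{equation}
To see this, let $\xi_i=-\Lambda$ and let the other entries of $\xi$ be zero.
Anchor $1$ costs at most $k(u_1+1)$. Unless $u_1>\Lambda/(2k)$, which has
probability at most $2k/\Lambda$, every set costs at least $\Lambda/(2k)$. So
$G(\xi,0)\leq5\rho k^2/\Lambda$, whence
$\nu_0\{\lambda_i<1/\Lambda\}\leq\ee\,(5\rho k^2/\Lambda+\delta)$. Summing over
$i$ gives~\eqref{e:light}.

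Call $\phi:\Delta\to[0,1]$ a \emph{test} if it is a finite sum
$\sum_\xi a_\xi\ee^{\lambda\cdot\xi}$ with every $\xi\in[-A,0]^k$ and
$\sum_\xi|a_\xi|\leq A$. The next proposition says that no test finds weights
at which a fixed set is cheaper than the sets the rule buys. Note that $\rho$
appears only in the error term.

\begin{proposition}\label{p:paths}
Let $\phi$ be a test, let $\sigma\in\F$, and let $v\geq0$ satisfy
$k\sum_ev_e\leq1$. Then
\[
\int_0^1\sum_{\sigma'}\int\phi(\lambda)\,\ee^{-k(1-t)v_\lambda(\sigma)}
\bigl(v_\lambda(\sigma')-v_\lambda(\sigma)\bigr)\,d\nu_{tv}^{\sigma'}\,dt
\leq\Os(A)\sqrt\delta .
\]
\end{proposition}
\begin{proof}
Let $b_i$ be the sum of $v_e$ over bidder $i$'s edits in $\sigma$, so that
$\lambda\cdot b=v_\lambda(\sigma)$. Put
\[
g(t,w)=\sum_\xi a_\xi\,G\bigl(\xi-k(1-t)b,\;w\bigr).
\]
We compute $g(1,v)-g(0,0)$ along two paths, using
Proposition~\ref{p:measures} and ignoring errors of $\Os(A)\delta$. Along the
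path $(t,tv)$, the change is $-k$ times the quantity to be bounded.

For the second path write $v=v^{\mathrm{in}}+v^{\mathrm{out}}$, where the two
parts are supported on $\sigma$ and on its complement. We first follow
$(0,tv^{\mathrm{out}})$. The derivative of $g$ is
\[
-k\sum_{\sigma'}\int\phi(\lambda)\,\ee^{-kv_\lambda(\sigma)}\,
v_\lambda(\sigma'\setminus\sigma)\,d\nu^{\sigma'}_{tv^{\mathrm{out}}} .
\]
Since $\phi\,\ee^{-kv_\lambda(\sigma)}\leq1$, this is at least the derivative of
$G(0,tv^{\mathrm{out}})$. So the change along this leg is at least
$G(0,v^{\mathrm{out}})-1$, which is at least $-\Os(A)\sqrt\delta$
by~\eqref{e:free}. We then follow $w(t)=v^{\mathrm{out}}+tv^{\mathrm{in}}$. The
derivative of $g(t,w(t))$ is
\[
k\sum_{\sigma'}\int\phi(\lambda)\,\ee^{-k(1-t)v_\lambda(\sigma)}\,
v_\lambda(\sigma\setminus\sigma')\,d\nu^{\sigma'}_{w(t)}\geq0 .
\]
Hence $g(1,v)-g(0,0)\geq-\Os(A)\sqrt\delta$.
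\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:weights}]
Put $\theta=\epsilon/(k|E|W)$ and $v=\theta w$, so that
$k\sum_ev_e\leq\epsilon$. The probe draws $t$ uniformly from $[0,1]$ and draws
the exponential vector $u$. It applies the shift, noise, and rounding in the
definition of $\bar f$ to the bid $(0+u,tv)$. This distribution can be sampled
in polynomial time to within total variation distance $\epsilon$. Apart from
that error, $e$ is bought with probability $\int_0^1G_e(0,tv)\,dt$, and is not
bought with probability at least $\int_0^1(G-G_e)(0,tv)\,dt$.

We need tests that locate $\lambda$, and we build them from coin tosses, as in
Bernstein's proof of the Weierstrass theorem. Put
$J=\lceil\log_2\Lambda\rceil$ and $\zeta=\theta\epsilon^2/(16\Lambda)$. Given
$\lambda$, for each $i$ and each $0\leq j\leq J$ toss $K$ coins of bias
$\exp(-2^j\lambda_i)$. Call $\lambda'\in\Delta$ \emph{consistent} if every
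observed frequency is within $\epsilon/40$ of $\exp(-2^j\lambda'_i)$. By
Hoeffding's inequality, some $K=M^{O(1)}$ makes $\lambda$ itself consistent with
probability at least $1-\zeta$. The probability of any event determined by the
tosses is a test, because its coefficients have absolute sum at most
$3^{kK(J+1)}\leq A$ and its exponents are at least $-K2^{J+1}\geq-A$.

If some consistent vector has all entries at least $1/\Lambda$, let the
\emph{estimate} $\tilde\lambda$ be one such vector, chosen as a function of the
tosses. Otherwise there is no estimate. Let $\mu$ be the distribution of
$\tilde\lambda$ when $\lambda$ is drawn according to $\nu_0$, conditioned on
there being an estimate. This does not depend on $w$. By~\eqref{e:free}
and~\eqref{e:light}, the conditioning event has mass at least $1-2\epsilon$.

Suppose that there is an estimate and that $\lambda$ is consistent. For each $i$
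choose $j$ with $1\leq2^j\tilde\lambda_i<2$. The corresponding biases for
$\lambda$ and $\tilde\lambda$ differ by at most $\epsilon/20$, which gives
$|\lambda_i-\tilde\lambda_i|\leq\epsilon\tilde\lambda_i/2$. So if $\sigma$ is
$\epsilon$-isolated for $(\tilde\lambda,w)$, then
\begin{equation}\label{e:gap}
v_\lambda(\sigma')-v_\lambda(\sigma)\geq
\tfrac{\epsilon}{2}\,v_{\tilde\lambda}(\sigma\triangle\sigma')\geq
\theta\epsilon/(2\Lambda)\qquad\text{for all }\sigma'\neq\sigma .
\end{equation}

Let $\phi_\sigma(\lambda)$ be the probability that there is an estimate and that
$\sigma$ is $\epsilon$-isolated for $(\tilde\lambda,w)$. These events are
disjoint for different $\sigma$. Sum Proposition~\ref{p:paths} over the at most
$2^{|E|}$ pairs $(\phi_\sigma,\sigma)$. The exponential factor lies in
$[1/2,1]$. Tosses for which $\lambda$ is inconsistent have mass at most $2\zeta$
and contribute at least $-2\zeta$, and~\eqref{e:gap} applies to the rest. Hence
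\[
\int_0^1\sum_\sigma\sum_{\sigma'\neq\sigma}
\int\phi_\sigma\,d\nu_{tv}^{\sigma'}\,dt
\leq\frac{4\Lambda}{\theta\epsilon}\bigl(2\zeta+\Os(A)\sqrt\delta\bigr)+2\zeta
\leq\epsilon .
\]
With $\phi=\sum_{\sigma\ni e}\phi_\sigma$, which is again a test, it follows that
\[
\int_0^1G_e(0,tv)\,dt
\geq\int_0^1\sum_{\sigma\ni e}\int\phi_\sigma\,d\nu_{tv}^\sigma\,dt-\delta
\geq\int_0^1\!\!\int\phi\,d\nu_{tv}\,dt-\epsilon-\delta .
\]
The first and last identities of Proposition~\ref{p:measures}, together with
$k\sum_ev_e\leq\epsilon$, give
$\int\phi\,d\nu_{tv}\geq\int\phi\,d\nu_0-2\epsilon-\Os(A)\delta$. Finally,
$\int\phi\,d\nu_0$ is at least the $\mu$-probability in the theorem minus
$2\epsilon$. Including the sampling error, the losses total less than
$7\epsilon$. The second inequality follows in the same way, with $G-G_e$ in
place of $G_e$ and $\phi=\sum_{\sigma\not\ni e}\phi_\sigma$.
\end{proof}

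\section{Ruling out better truthful approximations}
\begin{theorem}\label{t:lower}
There is a constant $\kappa>0$ with the following property. If some auction is
truthful in expectation, runs in expected polynomial time, and has ratio at most
$2^{N^\kappa}$ on all profiles of sufficiently large size $N$, then
$\NP\subseteq\BPP$.
\end{theorem}
\begin{proof}
We use the auction to compute the size $\tau$ of a minimum vertex cover of a
graph. The obstacle is that the weights in Theorem~\ref{t:weights} may differ
enormously, and Theorem~\ref{t:upper} shows that such weights can make
optimization easy. So we represent each vertex by a random bucket of bidders,
and arrange that its price is a quantile of the weights in its bucket. These
quantiles will be nearly equal.

\medskip\noindent\emph{The market.}
Add isolated vertices until their number is a large prime $s$, and identify the
vertices with the field $\mathbb F_s$. The bidders are the $k=s^{10}$ pairs
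$(a,b)\in\mathbb F_s\times\mathbb F_s^9$. An affine map
$\pi:\mathbb F_s^9\to\mathbb F_s$ puts bidder $(a,b)$ in the bucket of vertex
$a+\pi(b)$. Each bucket has $L=s^9$ members. Put $D=4s\lceil\sqrt L\rceil$.

A \emph{target} is a pair $T=(\pi,j)$ with $0\leq j<\lfloor L/(2D)\rfloor$. Its
quota is $d=(2j+1)D$. Bidder $i$ owns one edit $(i,T)$ for each target. The
family $\F$ consists of the sets $S\times\{T\}$ in which $S$ contains at least
$d$ bidders from each bucket, and at least $2d+1$ from the two buckets of each
edge together. We apply Theorem~\ref{t:weights} with $\rho=2^s$,
$\epsilon=1/(200k^3)$, and $W=4\Lambda$.

\medskip\noindent\emph{The election.}
There is a candidate for each anchor and each target. Call these the
\emph{contenders}. Each contender has its own opponents, each with a demand.
Every contender has a \emph{gate}, with demand $k$. Every target also has an
opponent for each vertex, with demand $d$, and one for each edge, with demand
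$2d+1$.

A bidder's ballot begins with one block per contender, then lists the
contenders, and then lists all remaining candidates. An anchor's block is just
its gate. A target's block lists, from top to bottom, its opponents for the
edges at the bidder's bucket, its opponent for that bucket, and its gate. One
further voter, the \emph{helper}, ranks all contenders above all opponents.

We add one ballot if needed to make the electorate odd. We then add pairs of
ballots, each of which changes a single margin by two, as in McGarvey's
construction~\cite{McG53}. With $O(km^2)$ of these \emph{padding} ballots we
obtain the following margins.
\begin{enumerate}
\item Of two contenders, the one the helper prefers wins by $1$.
\item A contender loses by $2r-1$ to each of its own opponents of demand $r$,
and beats every other opponent by $1$.
\item The opponents form a cycle in which each loses to the next by $2k+3$.
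\end{enumerate}
The size $N$ is polynomial in $s$. We choose $\kappa$ so that $N^\kappa\leq s$.
The auction then has ratio at most $\rho$ on this profile.

A $B$-bid $(x,w)$ becomes a list of swap costs as follows. It costs bidder $i$
the amount $y_i+x_{ic}$ to lift anchor $c$ over its gate, $y_i$ to lift a target
$T$ over its gate, and $w_{(i,T)}$ to lift $T$ over the bucket opponent in its
block. Her other swaps are free, as are the helper's. Each swap on a padding
ballot costs $H=8k\rho B^5$.

Consider an outcome with no swap of cost $H$. By the third condition its winner
is a contender, and by the second every bidder lifts that contender over its
gate. If the winner is a target, the edits made form a member of $\F$.
Conversely, every anchor and every member of $\F$ arises in this way, since
passing the edge opponents is free and the helper can lift the contender to the
top. The bidders' costs are exactly their costs in the market.

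In any outcome each bidder's cost is at most $2B$, so $\OPT\leq2kB$. Thus the
auction uses a swap of cost $H$ with probability at most $2kB\rho/H$. Treat any
such outcome as anchor $1$. This does not increase the total cost, and it
changes a bidder's expected cost under any report by at most $B^{-3}/2$. We have
therefore obtained a $(B,\rho)$-rule that can be sampled in expected polynomial
time. Let $\mu$ be its distribution of weights.

\medskip\noindent\emph{The experiment.}
Choose a target $T$ uniformly. Independently choose each $\omega_i$ uniformly
from the multiples of $\epsilon$ in $[1,2)$. Set $w_{(i,T)}=\omega_i$, and give
all other edits cost $W$. Run the probe and then the rule. Let $Y$ be the number
of edits $(i,T)$ bought, minus $sd$. We claim that $|\Ex Y-\tau|\leq1/8$.

For the analysis, draw $\lambda$ from $\mu$, independently of $T$ and $\omega$.
Give bidder $i$ weight $\lambda_i\omega_i$, and let $S$ be a lightest set of
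bidders that meets the demands of $T$.

We first argue as in the isolation lemma~\cite{MVV87}. Fix everything but
$\omega_i$. If there are feasible sets both with and without $i$, the best of
each kind tie at a single value of $\omega_i$. The chance that $\omega_i$ is at
distance less than $2k\epsilon$ from that value is at most $4k\epsilon$. So with
probability at least $1-4k^2\epsilon$, for every $i$, each feasible set that
differs from $S$ on $i$ is heavier by at least $2k\epsilon\lambda_i$. Taking the
largest $\lambda_i$ in the symmetric difference gives the inequality required
for $\epsilon$-isolation. That inequality also holds against sets for other
targets, as they weigh at least $W/\Lambda=4$ while $S$ weighs at most $2$.
Summing Theorem~\ref{t:weights} over the $k$ edits of $T$ yields
\begin{equation}\label{e:count}
\bigl|\Ex Y-\Ex(|S|-sd)\bigr|\leq k(7\epsilon+4k^2\epsilon)\leq1/16 .
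\end{equation}

The buckets from which $S$ takes more than $d$ bidders form a vertex cover.
Since $S$ is lightest, it takes the $d+1$ lightest bidders from each of these
buckets and the $d$ lightest from every other. So $|S|-sd$ is the size of a
cheapest vertex cover, where a vertex's price is the $(d+1)$st smallest weight
in its bucket. This size always lies between $\tau$ and $s$. Since $\tau<s$, it
equals $\tau$ whenever the prices are within a factor $1+1/s$ of one another.

Fix $\lambda$ and $\omega$, sort the bidders by weight, and let $S_j$ consist of
the first $2jDs$. The values of a random affine map are uniform and pairwise
independent. So a bucket meets $S_j$ in a number of bidders with mean $2jD$ and
variance at most $L/4$. By Chebyshev's inequality, except with probability
$2sL/(4D^2)\leq1/(32s)$, every bucket has fewer than $d$ members in $S_j$ and
more than $d$ in $S_{j+1}$. All prices are then weights of bidders in
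$S_{j+1}\setminus S_j$.

The weights span a factor of at most $2\Lambda$. So at most
$s\log_2(2\Lambda)=O(s^2)$ of the groups $S_{j+1}\setminus S_j$ span a factor
above $1+1/s$. There are $\Omega(s^{7/2})$ choices of $j$, so for large $s$ we
choose such a group with probability at most $1/(32s)$. Hence
$\tau\leq\Ex(|S|-sd)\leq\tau+1/16$, and~\eqref{e:count} proves the claim.

Since $|Y|\leq k$, rounding the average of $O(k^2)$ independent trials gives
$\tau$ with probability at least $5/6$. Stopping after six times a polynomial
bound on the expected running time loses at most another $1/6$. Thus vertex
cover is in $\BPP$.
\end{proof}

The theorem remains true if the auctioneer may buy \emph{any} profile that has a
Condorcet winner, with each voter bearing the cost of every pair she inverts. On
the bidders' ballots, also charge $H$ for inverting two members of one block, or
a contender and another contender's gate. Suppose that $c$ wins with no swap of
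cost $H$, and write $g_c$ for its gate. Every bidder then ranks
$g_{c'}>c>g_c>c'$ for each other contender $c'$, so only $c$'s priced swaps are
made. Every market outcome is still available, since moving $c$'s block below
the other blocks is free. A bidder's charges of $H$ for a given outcome do not
depend on $(x,w)$, so we may count them as part of her payment. Her other costs
are at most $2mB$, and the proof goes through with $H$ multiplied by $m$.

\section{Conclusion}
When swap costs are known, a cheapest Condorcet winner can be approximated to
within a logarithmic factor. When they must be elicited truthfully in expected
polynomial time, the best factor is $2^{N^{\Theta(1)}}$, assuming
$\NP\not\subseteq\BPP$. We have not tried to determine the exponent. Our
reduction also uses exponentially large costs, and we do not know what is
possible when costs are polynomially bounded integers.

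Theorem~\ref{t:weights} places no condition on the family $\F$. It applies to
any procurement problem that contains enough anchors, and so it may give lower
bounds for other kinds of edits.

The anchors exist because the auction chooses the winner. If the candidate is
fixed in advance, the auctioneer can always buy extra swaps from one voter
without disturbing any other, and our argument does not apply. Can a single
candidate be scored truthfully, in polynomial time, to within a logarithmic
factor?

\end{document}
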